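# The Number of Moves Needed for Convex Source Seeking Under Relative Motion Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A robot without position information must bring a convex Lipschitz signal on $\mathbb R^n$ within $\varepsilon$ of its minimum. It measures the signal exactly, but each move has an unobserved error of at most $\theta$ times its length. For fixed $n$ and $\theta=0$, $O(\log(1/\varepsilon))$ moves are known to suffice. We show that, for every $\theta\in(0,1/4]$, worst-case errors force $\Omega(\log^n(1/\varepsilon))$ moves, and independent uniform errors force $\Omega((\log(1/\varepsilon)/\log\log(1/\varepsilon))^n)$ moves. The bounds hold for randomized algorithms, on a nondifferentiable signal that depends on $\varepsilon$ and is known to the robot. They persist among known obstacles that keep a fixed distance from the source. In free space, and for $\theta$ below an explicit threshold depending on $n$, we give a deterministic algorithm for unknown signals that uses $O(\log^n(1/\varepsilon))$ moves and signal values only. In this regime the worst-case order is therefore exact.**

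***Index Terms*—Convex optimization, dead reckoning, lower bounds, mobile robots, source seeking.**

## I. Introduction

A source-seeking robot looks for the minimizer of a signal that it can sample only at its own location. Without GPS, its estimate of that location comes from adding up the moves it has commanded. Wheel slip and heading errors corrupt this estimate in proportion to the distance traveled.

Ramírez-Llanos and Martínez [1] point out that a robot cannot move with unlimited precision. For this reason they run the simultaneous perturbation stochastic approximation (SPSA) method [2] with a constant step size, on convex signals that need not be differentiable. Their analysis still takes unobstructed moves to be exact, and it leaves complexity open. For smooth, strongly convex signals, the number of iterations it certifies is polynomial in the inverse accuracy.

We ask how far any algorithm can improve on polynomial cost when the imprecision is part of the model. For small relative errors in free space, the answer is the $n$th power of a logarithm. Thus a planar robot needs order $\log^2(1/\varepsilon)$ moves, however small its fixed positive error level is, whereas order $\log(1/\varepsilon)$ suffices with exact motion.

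### A. Literature Review

SPSA was applied to robots without position information by Azuma *et al.* [3]. Taylor and LaValle [4] guide a robot among obstacles using intensity and gradient-direction sensing. Neither work gives a lower bound on the number of moves under motion errors.

With exact motion, the problem is convex minimization from function values. Protasov [5] attains relative accuracy $\varepsilon$ with $O(n^2\log(n+1)\log(1/\varepsilon))$ values. Nearly quadratic lower bounds in $n$ were recently obtained by Kerger [6] for deterministic methods and by Zhang *et al.* [7] for randomized ones. Noise in the values has been studied extensively, e.g., in [8] and [9]. In all these works the algorithm chooses its query points exactly.

Errors proportional to the control have been studied for search on a line [10] and for scalar stabilization [11]. In one dimension, repeated corrections reach a visible target in logarithmically many moves, which is the explanation of Fitts' law given in [12].

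The closest idea known to us is the Big-Step-Little-Step method of Kelner *et al.* [13]. On a smooth objective with several scales, each long step must be followed by many short ones, and the cost contains a product of logarithms. Their lower bound contains such a product too. It concerns deterministic methods with exact steps, an objective chosen after the method, and unrestricted dimension. Our hard signal also has separated scales, but it is known in advance and the dimension is fixed.

We use two classical devices. One is that a maximum hides its smaller terms, as in the lower bounds of [14]. The other is the nesting of one-dimensional searches.

### B. Statement of Contributions

We prove that every relative error level $\theta\in(0,1/4]$ forces $\Omega(\log^n(1/\varepsilon))$ moves on the class of convex Lipschitz signals. For independent uniform errors, the bound loses a power of $\log\log(1/\varepsilon)$. In both cases the number of moves is not polynomial in $n$ and $\log(1/\varepsilon)$ jointly, in contrast with [5]. The robot may randomize, know the signal and its starting point, and receive exact subgradients. For fixed $n$, known walls and obstacles at a fixed distance from the source do not lower these orders.

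We also give a matching deterministic algorithm for free space and $\theta\le(600n)^{-2n-1}$. Nested search normally relies on holding the outer coordinates fixed during an inner search. Here those coordinates drift by far more than the target accuracy, and we show that convexity makes the drift harmless. To our knowledge, neither bound has appeared before.

## II. Preliminaries

This section fixes notation and recalls two facts from probability.

### A. Notation

Throughout, $\|\cdot\|$ is the maximum norm, $\log$ is the natural logarithm, $[n]=\{1,\dots,n\}$, and $\mathbf e_i$ is the $i$th coordinate vector. For $I\subseteq[n]$, $x_I$ is the restriction of $x$ to the coordinates in $I$. Constants in $O$, $\Omega$, and $\Theta$ may depend on $n$ and $\theta$, unless the dependence on $n$ is displayed.

### B. Probabilistic Tools

The first fact is the *principle of deferred decisions*. Suppose that independent random variables are inspected in batches, each batch being chosen from an independent seed and the values inspected earlier. Then, given the seed and the inspected values, the remaining variables are independent and retain their original laws.

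The second is Hoeffding's inequality [15]. If $X_1,\dots,X_M$ are independent, have mean zero, and take values in $[-1,1]$, then $\mathbb P(|\sum_jX_j|>Mr)\le2e^{-Mr^2/2}$ for $r>0$.

## III. Problem Statement

The robot starts at $p_0\in\mathbb R^n$. At step $t\ge1$ it issues a command $u_t\in\mathbb R^n$ and moves to
$$p_t=p_{t-1}+u_t+\eta_t. \tag{1}$$
It reads $f(p_t)$ exactly for $t\ge0$, but observes neither $p_t$ nor $\eta_t$. An *algorithm* chooses its commands and its stopping time as measurable functions of past readings and an independent random seed. There are no obstacles until Section VII.

*Assumption 1 (On the signal):* The function $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, and it has a minimizer $p^*$ with $\|p_0-p^*\|\le R$. The constants $L$ and $R$ are known.

We consider two error models, the second being a special case of the first.

*Assumption 2 (On bounded errors):* We have $\|\eta_t\|\le\theta\|u_t\|$. The error is chosen by an arbitrary, possibly random, rule that may depend on the past and on $u_t$.

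*Assumption 3 (On independent errors):* We have $\eta_t=\theta\|u_t\|\xi_t$, where the $\xi_t$ are uniform on $[-1,1]^n$ and are independent of each other and of the seed.

*Definition 1 (Move complexity):* Let $0<\varepsilon\le LR/4$. We denote by $T_{\rm b}(\varepsilon)$ the least $T$ for which some algorithm stops within $T$ moves at a point $p$ with $f(p)\le f(p^*)+\varepsilon$, with probability at least $1/2$, whenever Assumptions 1 and 2 hold. We define $T_{\rm i}(\varepsilon)$ in the same way under Assumptions 1 and 3.

*Remark 1:* Passing to the Euclidean norm changes $\theta$, $L$, and $R$ by factors of at most $\sqrt n$. Assumption 2 covers slip and unknown time-varying rotations close to the identity. Position errors accumulate in this model, but heading errors stay bounded. •

## IV. Search Algorithm for the Obstacle-Free Scenario

Set
$$m=100n,\qquad \delta=\frac{\varepsilon}{6L},\qquad G_\rho=\{j\rho/m : j\in\mathbb Z,\ |j|\le3m\}.$$
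The following procedure searches the coordinates in $I$ at scale $\rho$. It scores each grid value of each coordinate by a search over the other coordinates of $I$. It then recenters and halves the scale.

**Algorithm 1:** $\mathrm{Search}(I,\rho)$.

1. Read $f$. If $I=\emptyset$ or $\rho\le\delta$, return the reading.
2. For each $i\in I$ and $g\in G_\rho$: command $g\mathbf e_i$, set $v(i,g)=\mathrm{Search}(I\setminus\{i\},\rho)$, and command $-g\mathbf e_i$.
3. For each $i\in I$, let $g_i$ minimize $v(i,\cdot)$. Set $u=\sum_{i\in I}g_i\mathbf e_i$.
4. Command $u$, run $\mathrm{Search}(I,\rho/2)$, and command $-u$.
5. Return the smallest Step 1 reading of this call and all calls nested in it.

The robot cannot retrace its path to the best point it has seen, so it searches twice.

**Algorithm 2:** Source seeking with inexact moves.

1. Set $\bar v=\mathrm{Search}([n],R)$.
2. Run $\mathrm{Search}([n],2R)$, and stop as soon as a reading is at most $\bar v+\varepsilon/2$.

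## V. Upper Bound for the Obstacle-Free Scenario

The analysis rests on two lemmas. The first counts moves, and the second shows that a search succeeds despite drift. Put
$$\theta_n=(600n)^{-2n-1},\qquad \beta=31^{-n}/m.$$

*Lemma 1 (Cost of a call):* Let $k=|I|$. Whatever the errors, a call $\mathrm{Search}(I,\rho)$ has the following properties.

(a) Its commands are supported on $I$ and sum to zero, and their partial sums have norm at most $6\rho$.

(b) Its total commanded length is at most $P_k\rho$, where $P_k=6(1300n^2)^k-6$.

(c) If $\rho\le2^s\delta$ for an integer $s\ge1$, it makes at most $M_k=2(700n^2s)^k-2$ moves.

*Proof:* We use induction on $k$ and, for fixed $k$, on the number of halvings left. A call that returns in Step 1 makes no moves.

For (a), a partial sum in Step 2 is $g\mathbf e_i$ plus a vector of norm at most $6\rho$ supported off $i$. A partial sum in Step 4 has norm at most $3\rho+6(\rho/2)$. The other claims in (a) are immediate.

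Step 2 makes at most $n(6m+1)\le601n^2$ calls. Hence (b) follows from
$$601n^2(P_{k-1}+6)+6+P_k/2\le P_k.$$
Steps 2–4 are executed with the set $I$ at no more than $s$ scales. Hence (c) follows from $s\,[601n^2(M_{k-1}+2)+2]\le M_k$. ■

Suppose that Assumption 2 holds with $\theta\le\theta_n$. Then $\theta P_k\le\beta$ for all $k\le n$. Consequently, at any moment of a call at scale $\rho$ that started at $p$, the position $x$ and the partial sum $\nu$ of the commands of that call satisfy
$$\|x-p-\nu\|\le\beta\rho. \tag{2}$$

Because of this drift, an inner search cannot aim at a single point. It aims instead at an affine sheet of low values that extends across the coordinates it does not control.

*Definition 2 (Certificate):* Let $k=|I|$ and $J=[n]\setminus I$. A *certificate of level $h$* for $(I,p,\rho)$ is a map $d(x)=x_I-\psi(x_J)$, with $\psi$ affine, such that:

(C1) $d$ is $31^{n-k}$-Lipschitz;

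(C2) $\|d(p)\|\le(2-k/n)\rho$;

(C3) $f(x)\le h$ whenever $d(x)=0$ and $\|x_J-p_J\|\le2^{k+1}\beta\rho$.

Conditions on an empty set of coordinates are void.

*Lemma 2 (Search under drift):* Let Assumptions 1 and 2 hold with $\theta\le\theta_n$. Suppose that $\mathrm{Search}(I,\rho)$ starts at $p$, and that $(I,p,\rho)$ has a certificate $d$ of level $h$. Then the call returns at most $h+\varepsilon_k$, where
$$\varepsilon_k=2L\delta\Big(1-\frac1{10n}\Big)^{-k}.$$

*Proof:* We use the same induction as in Lemma 1. If $k=0$, then (C3) gives $f(p)\le h$. If $\rho\le\delta$, consider the point $x$ with $x_J=p_J$ and $d(x)=0$. It satisfies $f(x)\le h$ and $\|x-p\|\le2\delta$, so $f(p)\le h+2L\delta$.

Now let $k\ge1$ and $\rho>\delta$. Since $\nu_J=0$, we have $d(p+\nu)=d(p)+\nu_I$. By (2) and (C1), every position $x$ during the call satisfies
$$\|d(x)-d(p)-\nu_I\|\le\rho/m,\qquad \|x_J-p_J\|\le\beta\rho. \tag{3}$$

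*Case 1: $|d_i(p)+g_i|\le0.4\rho$ for all $i\in I$.* Let $p'$ be the starting point of the call in Step 4. By (3), $\|d(p')\|\le\rho/2$ and $\|p'_J-p_J\|\le\beta\rho$. Since $2^k+1\le2^{k+1}$, the map $d$ is a certificate of level $h$ for $(I,p',\rho/2)$. The claim follows by induction.

*Case 2: $|d_i(p)+g_i|>0.4\rho$ for some $i\in I$.* Let $v=v(i,g_i)$, and let $q$ be the point at which $v$ was read. It suffices to prove $v\le h+\varepsilon_k$, so we may assume $v>h$. At $q$ the partial sum has $i$th entry $g_i$ and norm at most $6\rho$. Thus (3) and (C2) give
$$|d_i(q)|\ge0.3\rho,\qquad \|d(q)\|\le9\rho. \tag{4}$$

Since $|d_i(p)|\le2\rho$, there is $g\in G_\rho$ such that $d_i(p)+g$ has the sign of $d_i(q)$ and has modulus in $[\rho/m,2\rho/m]$. Let $p'$ be the starting point of the call that computes $v(i,g)$. Put $I'=I\setminus\{i\}$ and $J'=J\cup\{i\}$, and define
$$d'_l(x)=d_l(x)-\frac{d_l(q)}{d_i(q)}\,d_i(x)\quad(l\in I'),\qquad h'=h+\frac{v-h}{10n}.$$
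The zero set of $d'$ is the affine hull of $q$ and the zero set of $d$. We claim that $d'$ is a certificate of level $h'$ for $(I',p',\rho)$.

The map $d'$ has the required form, because $d_i$ depends only on $x_{J'}$. By (4), the ratios $d_l(q)/d_i(q)$ have modulus at most $30$, which gives (C1). By (3), $|d_i(p')|\le3\rho/m$ and
$$|d'_l(p')|\le\Big(2-\frac kn\Big)\rho+\frac{\rho}{m}+\frac{90\rho}{m}\le\Big(2-\frac{k-1}n\Big)\rho,$$
which gives (C2).

For (C3), let $d'(x)=0$ and $\|x_{J'}-p'_{J'}\|\le2^k\beta\rho$. By (2), $x_{J'}$ is within $(2^k+1)\beta\rho$ of $(p+g\mathbf e_i)_{J'}$. Therefore
$$|d_i(x)-d_i(p)-g|\le31^{n-k}(2^k+1)\beta\rho\le\rho/m.$$
By (4) and the choice of $g$, the number $\mu=d_i(x)/d_i(q)$ lies in $[0,1/(10n)]$. Moreover, $d'(x)=0$ gives $d(x)=\mu\,d(q)$. The point $y=(x-\mu q)/(1-\mu)$ then satisfies $d(y)=0$ and
$$\|y_J-p_J\|\le\tfrac{10}9\big(2^k+1+\tfrac1{10}\big)\beta\rho\le2^{k+1}\beta\rho.$$
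Hence $f(y)\le h$, and convexity gives $f(x)\le(1-\mu)h+\mu v\le h'$. This proves the claim.

By the minimality of $g_i$ and the induction hypothesis,
$$v\le v(i,g)\le h+\frac{v-h}{10n}+\varepsilon_{k-1}.$$
Rearranging gives $v\le h+\varepsilon_k$. ■

*Theorem 1 (Upper bound for bounded errors):* Let Assumptions 1 and 2 hold with $\theta\le\theta_n$, and let $0<\varepsilon\le LR/4$. Then Algorithm 2 stops at a point $p$ with $f(p)\le f(p^*)+\varepsilon$ after at most
$$T_0=4\big(700n^2\lceil\log_2(12LR/\varepsilon)\rceil\big)^n$$
moves. Its total commanded length is at most $18(1300n^2)^nR$, and it stays within distance $13R$ of $p_0$.

*Proof:* Bernoulli's inequality gives $\varepsilon_n\le3L\delta=\varepsilon/2$. The map $d(x)=x-p^*$ is a certificate of level $f(p^*)$ for $([n],p_0,R)$. By Lemma 2,
$$f(p^*)\le\bar v\le f(p^*)+\varepsilon/2.$$
By Lemma 1(a) and (2), the second call starts within $R+\beta R\le2R$ of $p^*$, so the same map is a certificate for it. If that call ran to its end, it would take a reading of at most $f(p^*)+\varepsilon/2\le\bar v+\varepsilon/2$. The stopping rule is therefore triggered, at a value of at most $f(p^*)+\varepsilon$. The remaining claims follow from Lemma 1 and (2). ■

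*Remark 2:* Every nonzero command has length at least $\varepsilon/(600nL)$. Suppose that zero commands are skipped and that $\|\eta_t\|\le\theta\|u_t\|+\sigma$, with $\theta\le\theta_n/2$. Then Theorem 1 still applies when $\varepsilon\ge1200nL\sigma/\theta_n$. A robot with absolute precision $\sigma$, the limitation that motivates [1], can thus attain accuracy $O(L\sigma)$. •

Independent errors need not be small, because they can be averaged.

*Corollary 1 (Upper bound for independent errors):* For every $\theta>0$,
$$T_{\rm i}(\varepsilon)\le MT_0,\qquad M=\lceil2(\theta/\theta_n)^2\log(4nT_0)\rceil.$$

*Proof:* Replace each command $u$ of Algorithm 2 by $M$ commands $u/M$, ignoring the intermediate readings. Given the past, Hoeffding's inequality shows that a given coordinate of the combined error exceeds $\theta_n\|u\|$ in modulus with probability at most $1/(2nT_0)$. Algorithm 2 issues at most $T_0$ commands whatever the errors. With probability at least $1/2$, the run is therefore one to which Theorem 1 applies. ■

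## VI. Lower Bound for the Obstacle-Free Scenario

In this section $0<\theta\le1/4$. For $\Lambda>1$, put $\lambda_i=L\Lambda^{1-i}$ for $1\le i\le n+1$, and take
$$f(x)=\max_{i\in[n]}\lambda_i|x_i|,\qquad p_0=R\mathbf e_1. \tag{5}$$
This signal satisfies Assumption 1 and has the unique minimizer $p^*=0$.

The idea is simplest in the plane. The second coordinate is visible only when the first is $\Lambda$ times smaller. Each correction of the second coordinate disturbs the first, which then needs order $\log\Lambda$ corrections of its own. The proof shows that no strategy avoids this nesting.

Fix an algorithm and a horizon $T\ge1$, padding with zero commands after the algorithm stops. For integers $0\le s\le t\le T$, write
$$F_t=f(p_t),\qquad D(s,t)=\sum_{s<\tau\le t}\|u_\tau\|.$$

*Definition 3 (Tight intervals):* An interval $(s,t]$ is *$i$-tight* if $D(s,t)>0$ and $F_t\le\lambda_iD(s,t)$. We denote by $N_i$ the largest number of pairwise disjoint $i$-tight intervals.

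Since the $\lambda_i$ decrease, $N_{n+1}\le\dots\le N_1\le T$.

We track what the robot can know through centers $c_i$ and widths $w_i$, initially $c=p_0$ and $w=0$. A command $u_t$ *updates* them by adding $u_{t,i}$ to $c_i$ and $\theta\|u_t\|$ to $w_i$. Thus
$$p_{t,i}=c_i+w_ib_i\quad\text{with } |b_i|\le1,\qquad |p_{t,i}|\le a_i:=|c_i|+w_i. \tag{6}$$
After each update, we apply the following rule.

*Disclosure rule:* Let $i$ be the least index maximizing $\lambda_ia_i$. If $w_i=0$, end the step. Otherwise *disclose* coordinate $i$ by setting $c_i=p_{t,i}$ and $w_i=0$, and repeat.

Each coordinate is disclosed at most once per step. If the step ends at index $i$, then (6) gives
$$F_t=\lambda_i|c_i|=\max_j\lambda_ja_j. \tag{7}$$
Moreover, $i$ is the least index attaining the maximum in $f(p_t)$. Hence the commands and disclosed values determine both the reading and the subgradient $\lambda_i\operatorname{sign}(p_{t,i})\mathbf e_i$. We allow the algorithm to receive this subgradient.

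The errors are $\eta_{t,i}=\theta\|u_t\|\xi_{t,i}$, with one of two laws.

- *Persistent law:* The variable $\xi_{t,i}$ is the current bias of coordinate $i$. Biases are independent and uniform on $[-1,1]$, and a coordinate receives a new bias after each of its disclosures. This law satisfies Assumption 2. We set $B=1$.
- *Independent law:* Assumption 3 holds. We set $B=T$.

Fix $i\in[n]$, and let $S$ be the set of steps at which $i$ is disclosed. Let $A_t$ and $W_t$ be the values of $a_i$ and $w_i$ just after the update at step $t$. Call $t\in S$ *critical* if $A_t<4W_t$, and let $C$ be the number of critical steps. To measure how unexpectedly small a disclosed coordinate is, define
$$Z_t=\max\Big\{1,\frac{A_t}{2|p_{t,i}|}\Big\}\quad(t\in S),\qquad Z_t=1\quad(t\notin S).$$

*Lemma 3 (Properties of disclosures):* Under either law, the following hold.

(a) If $t\in S$, then $F_t\le\lambda_iA_t\le2Z_t\lambda_i|p_{t,i}|$ almost surely. If $t\notin S$, then $\lambda_iA_t\le F_t$.

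(b) If $s<t$ and no element of $S$ lies strictly between them, then $\theta D(s,t)\le A_t$.

(c) We have $Z_t>1$ only at critical steps, and $C\le N_i$.

(d) We have $E\big[\sum_t\log Z_t\big]\le(1+\log(2B))\,E[N_i]$.

*Proof:* When $i$ is disclosed, $\lambda_iA_t$ is the largest of the bounds $\lambda_ja_j$, so it is at least $F_t$. Together with the definition of $Z_t$ and (7), this gives (a), since $Z_t$ is almost surely finite by the estimate below. Part (b) follows from $\theta D(s,t)\le W_t\le A_t$.

At a noncritical disclosure, $|p_{t,i}|\ge A_t-2W_t\ge A_t/2$, so $Z_t=1$. Now let $t$ be critical, and let $s$ be the preceding element of $S$, or $0$ if there is none. Then $W_t=\theta D(s,t)>0$ and
$$F_t\le\lambda_iA_t<4\theta\lambda_iD(s,t)\le\lambda_iD(s,t).$$
These intervals $(s,t]$ are $i$-tight and pairwise disjoint, which proves (c).

For (d), regard each disclosure as inspecting the random variables that have driven that coordinate since its previous disclosure. By (7) and induction, all commands and all decisions to disclose are functions of the seed and the variables already inspected. The principle of deferred decisions therefore applies.

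Condition on the information available just before a disclosure of $i$. It determines $c_i$, $W_t$, and whether the step is critical. Under the persistent law, $b_i$ is conditionally uniform. Under the independent law, it is a convex combination of at most $T$ independent uniform variables, with known weights, one of which is at least $1/T$. In both cases,
$$b_i\text{ has conditional density at most }B/2. \tag{8}$$
At a critical step, $Z_t>z\ge1$ implies $|c_i+W_tb_i|<2W_t/z$. By (8), this has conditional probability at most $2B/z$. The conditional mean of $\log Z_t$ is thus at most
$$\int_0^\infty\min\{1,2Be^{-y}\}\,dy=1+\log(2B).$$
Summing over $t$ and using (c) proves (d). ■

The next lemma shows that each coordinate multiplies the cost.

*Lemma 4 (Nesting of tight intervals):* Under either law, for each $i\in[n]$,
$$E[N_{i+1}]\log\Lambda\le2\log\big(100\sqrt B/\theta\big)\,E[N_i].$$

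*Proof:* We first argue along a single trajectory. Let $(s,t]$ be $(i+1)$-tight, and define
$$\Phi(\tau)=\frac{D(s,t)}\Lambda+2D(\tau,t),\qquad s\le\tau\le t.$$
This function is positive and nonincreasing, and $\Phi(s)/\Phi(t)>2\Lambda$. Tightness gives $|p_{t,i}|\le F_t/\lambda_i\le\Phi(t)$. A command $u$ displaces the robot by at most $2\|u\|$, so $|p_{\tau,i}|\le\Phi(\tau)$ for all $\tau\in[s,t]$.

Call $s$, $t$, and the elements of $S$ between them *marks*. By Lemma 3(a), every mark $\tau>s$ satisfies
$$\max\{A_\tau,F_\tau/\lambda_i\}\le2Z_\tau\Phi(\tau). \tag{9}$$
For consecutive marks $\tau'<\tau$, Lemma 3(b) and (9) give
$$\Phi(\tau')=\Phi(\tau)+2D(\tau',\tau)\le\frac{5Z_\tau}\theta\,\Phi(\tau). \tag{10}$$

Set $t_0=t$. Let $t_{j+1}$ be the latest mark before $t_j$ with $\Phi(t_{j+1})\ge5\Phi(t_j)$, for as long as such a mark exists. The sequence ends at some $t_H$, and then $\Phi(s)<5\Phi(t_H)$.

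For $j<H$, let $\tau_j$ be the mark immediately after $t_{j+1}$. It lies in $(t_{j+1},t_j]$ and satisfies $\Phi(\tau_j)<5\Phi(t_j)$. By (10), $\Phi(t_{j+1})\le(25/\theta)Z_{\tau_j}\Phi(t_j)$. The $\tau_j$ are distinct, so multiplying these inequalities gives
$$\log\Lambda\le\log\frac52+H\log\frac{25}\theta+\sum_{s<\tau\le t}\log Z_\tau. \tag{11}$$

For $j<H$ we also have $D(t_{j+1},t_j)\ge2\Phi(t_j)$. If $Z_{t_j}=1$, then (9) shows that $(t_{j+1},t_j]$ is $i$-tight. Otherwise $t_j$ is critical.

Apply this construction to $N_{i+1}$ disjoint $(i+1)$-tight intervals. All the resulting subintervals are disjoint, so the numbers $H$ add up to at most $N_i+C\le2N_i$. Summing (11) and using $N_{i+1}\le N_i$, we obtain
$$N_{i+1}\log\Lambda\le N_i\Big(\log\frac52+2\log\frac{25}\theta\Big)+\sum_{\tau=1}^T\log Z_\tau.$$
Take expectations and apply Lemma 3(d). The coefficient of $E[N_i]$ is $\log(3125eB/\theta^2)$, which is at most $\log(10^4B/\theta^2)$. ■

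*Theorem 2 (Lower bound in free space):* Let $0<\theta\le1/4$, $0<\varepsilon\le LR/4$, and $\ell=\log(LR/(2\varepsilon))$. Take (5) with $\Lambda=e^{\ell/n}$. Under either error law, every randomized algorithm satisfies, for every $T\ge1$,
$$\mathbb P\Big(\min_{t\le T}f(p_t)\le\varepsilon\Big)\le T\left(\frac{2n\log(100\sqrt B/\theta)}{\ell}\right)^n. \tag{12}$$
This holds even if the algorithm knows $f$, $p_0$, and the error law, and receives the subgradient specified after (7).

*Proof:* If $F_t\le\varepsilon$, then $|p_{t,1}|\le R/4$. Hence $D(0,t)\ge(3R/4)/(1+\theta)\ge R/2$. Since $\lambda_{n+1}=2\varepsilon/R$, the interval $(0,t]$ is $(n+1)$-tight. The probability in (12) is therefore at most $E[N_{n+1}]$. Apply Lemma 4 for $i=n,\dots,1$, and use $N_1\le T$. ■

*Corollary 2 (Move complexity):* Let $0<\theta\le1/4$ and $\ell=\log(LR/(2\varepsilon))\ge1$.

(a) We have
$$T_{\rm b}(\varepsilon)\ge\frac12\left(\frac{\ell}{2n\log(100/\theta)}\right)^n.$$
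For fixed $n$ and $0<\theta\le\theta_n$, it follows that $T_{\rm b}(\varepsilon)=\Theta(\ell^n)$.

(b) We have
$$T_{\rm i}(\varepsilon)\ge\frac12\left(\frac{\ell}{2n\log(100/\theta)+n^2\log\ell}\right)^n.$$
For fixed $n$ and $\theta$, it follows that $T_{\rm i}(\varepsilon)=\ell^{\,n+o(1)}$ as $\varepsilon\to0$.

(c) If $\ell\ge en\,(n+2\log(100/\theta))$, then $T_{\rm b}(\varepsilon)\ge T_{\rm i}(\varepsilon)\ge e^n/2$. For fixed $\theta$, neither quantity is bounded by a polynomial in $n$ and $\ell$.

*Proof:* An algorithm as in Definition 1 makes the left side of (12) at least $1/2$. Taking $B=1$ gives the inequality in (a). For (b), take $B=T$. Either $T\ge\ell^n$, which suffices, or $\log T\le n\log\ell$ can be substituted in (12). For (c), either $T\ge e^n$, or (12) with $B=T$ gives $1/2\le Te^{-n}$. The upper bounds are Theorem 1 and Corollary 1. ■

*Remark 3:* Since $f(x)\le L\|x\|$, the lower bounds also apply to entering the ball of radius $\varepsilon/L$ around the source, the type of goal considered in [1]. An SPSA iteration takes at most four moves: two probes, a return, and an update. Under these motion errors, no choice of step sizes, perturbations, or rotation matrices avoids the bounds. •

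## VII. Lower Bound for Environments With Obstacles

Known walls and obstacles could help the robot by serving as landmarks. We show that they do not lower the orders above when they keep a fixed distance from the source.

Let the free space $\mathcal E$ be any closed set containing $\{x:\|x\|\le R\}$. Equation (1) holds when the segment from $p_{t-1}$ to $p_{t-1}+u_t+\eta_t$ lies in $\mathcal E$. Otherwise the move ends at a point of $\partial\mathcal E$ that is a measurable function of $(p_{t-1},u_t,\eta_t)$. This includes stopping at contact, as in [1]. The robot knows $\mathcal E$, has a contact sensor, and is told its exact position whenever $\|p_t\|\ge R$.

We extend the disclosure rule. Step $t\ge1$ is a *reset* if $\max_ia_i\ge R$ just before or just after its update. At a reset, all random variables used so far are inspected, we set $c=p_t$ and $w=0$, and all biases are redrawn. Step $0$ also counts as a reset. All other steps are treated as before.

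*Theorem 3 (Lower bound with obstacles):* Let $0<\theta\le1/4$, and take (5) with $\Lambda=(LR/\varepsilon)^{1/(n+1)}\ge12$. In every such environment and under either error law, every randomized algorithm satisfies
$$\mathbb P\Big(\min_{t\le T}f(p_t)\le\varepsilon\Big)\le T\left(\frac{2\log(100\sqrt B/\theta)}{\log\Lambda}\right)^n+\frac{6BT}{\theta\Lambda}. \tag{13}$$
For fixed $n$ and $\theta$, success with probability $1/2$ therefore requires $\Omega(\ell^n)$ moves under worst-case bounded errors, and $\Omega((\ell/\log\ell)^n)$ moves under independent errors, as $\varepsilon\to0$.

*Proof:* At a step that is not a reset, both ends of the move lie in $\{x:\|x\|<R\}$. Thus (1) holds, and there is no contact and no position report. At a reset, all observations are determined by inspected variables. Deferred decisions and (8) therefore remain valid.

Require tight intervals to contain no reset, exclude resets from $S$, and put $Z_t=1$ at resets. Lemma 3(a) holds at all other steps, and Lemma 3(b) holds when $(s,t]$ contains no reset. In the proof of Lemma 3(c), take $s$ to be the preceding disclosure of $i$ or reset. Part (d) is unchanged. The proof of Lemma 4 uses only subintervals of tight intervals, so it is unchanged as well. Hence $E[N_{n+1}]$ is at most the first term of (13).

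Call a reset $t\ge1$ *lucky* if $\|p_t\|<3R/\Lambda$. At a lucky reset, $\|p_t\|<R/4$, so (1) holds, and (6) holds with the updated $c$ and $w$. There are two possibilities.

- Some $a_i\ge R$ after the update. Then $2w_i\ge a_i-|p_{t,i}|\ge3R/4$.
- Some $a_i\ge R$ before the update. Then step $t-1$ was a reset, because disclosures never increase $a_i$. Hence $|p_{t-1,i}|\ge R$ and $\|u_t\|\ge R/2$.

In both cases the largest updated width is at least $\theta R/2$. This width and its index are determined before the inspection. By (8), the conditional probability that a given reset is lucky is at most
$$\frac B2\cdot\frac{6R/\Lambda}{\theta R/2}=\frac{6B}{\theta\Lambda}.$$
The probability that some reset is lucky is therefore at most the second term of (13).

Suppose that no reset is lucky and that $F_t\le\varepsilon$. Then $\|p_t\|\le\varepsilon/\lambda_n=R/\Lambda^2$. The last reset $s\le t$ has $\|p_s\|\ge3R/\Lambda$, so $s<t$ and $D(s,t)\ge R/\Lambda$. Since $\lambda_{n+1}=\varepsilon\Lambda/R$, the interval $(s,t]$ is $(n+1)$-tight. This proves (13).

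Finally, for $T\le\ell^n$ the second term of (13) tends to zero with $\varepsilon$. The stated orders follow as in Corollary 2. ■

## VIII. Conclusion

In fixed dimension and free space, with worst-case relative motion errors of level $0<\theta\le\theta_n$, seeking the source of a convex Lipschitz signal takes $\Theta(\log^n(LR/\varepsilon))$ moves. Randomization, exact subgradients, and knowledge of the signal do not improve this order. Independent uniform errors give the same exponent $n$ for every $\theta\in(0,1/4]$.

Several questions remain. The threshold $\theta_n$ is very small, and we have not optimized it. For independent errors, the bounds differ by a power of $\log\log(LR/\varepsilon)$. The hard signal becomes more ill-conditioned as $\varepsilon$ decreases, so the lower bounds do not cover classes with a fixed condition number. Among obstacles we have proved only the lower bound.
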